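# LOCALLY OPTIMAL CONTROLS WITHOUT CONVEXITY: EXISTENCE AND UNIFORM RUNGE-KUTTA APPROXIMATION FOR GENERIC SMOOTH FREE-ENDPOINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of consistent approximations shows that accumulation points of stationary discrete controls are stationary. It does not show that accumulation points exist, or even that the original problem has a stationary control. This paper treats both questions for smooth problems with a fixed initial state, a compact convex control set, and no state or endpoint constraints. No convexity of the dynamics or the cost is assumed.

Suppose the control set is a polytope, and add to the running cost a random power series that is arbitrarily small together with all its derivatives. With probability one, the problem then has ordinary local minimizers with cost arbitrarily close to the infimum. Here "local" refers to a positive, time-dependent radius. Moreover, a diagonalization algorithm produces local minimizers of the Runge-Kutta approximating problems whose whole sequence converges uniformly to such a control. The algorithm requires positive rational sample weights and global solutions of finite dimensional subproblems.

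Without any perturbation, a stationary control exists whenever each connected component of the stationary set of the Hamiltonian has a convex set of state and adjoint velocities. An infinitely differentiable problem with no stationary control shows that this hypothesis cannot be dropped.

**Key words.** optimal control, existence without convexity, consistent approximations, Runge-Kutta integration, accumulation points

**AMS subject classifications.** 49J15, 49J45, 49M25, 65L06

## 1. INTRODUCTION

Convergence theorems for discretized optimal control problems usually take one of two forms. Those of the first form assume a regular solution that satisfies a coercivity condition, and estimate its distance to nearby discrete solutions [4,9]. Those of the second form assume very little and state that every accumulation point of the computed controls is stationary. Polak's theory of consistent approximations [15] is of the second form. Schwartz and Polak [17] extended it to Runge-Kutta (RK) integration.

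Bounded sets of controls are not compact in $L_2$, so a theorem of the second form may say nothing. This difficulty led Williamson and Polak [22] to take limits among relaxed controls, and Polak and Wardi [16] to formulate optimality conditions for sequences. Neither approach produces an ordinary control in the limit.

Existence theory does not fill the gap. Global minimizers exist when the velocity sets are convex [6], when the problem is linear in the state [13], or under a compactness hypothesis such as the Palais-Smale type condition of [3]. Ekeland's principle [5] gives approximate stationarity. The generic results in [18,23] give global minimizers, but they use perturbations whose time derivatives are not controlled. Nonexistence of a global minimizer can persist under all small smooth perturbations of the kind used below (Example 7.1). On the other hand, particular double-well models are known to have many locally stable equilibria and no minimizer [1].

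In this paper we show that the existence of such local solutions is the typical situation, and that they can be reached by discretization. Throughout, the data are smooth, the initial state is fixed, the control set is compact and convex, and there are no state or endpoint constraints.

*(i)* For a polyhedral control set, and for almost every perturbation of the running cost by a small power series, the infimum is approached by ordinary local minimizers. Local minimality is relative to a measurable radius, as in Clarke [2]. For explicit RK methods with positive rational sample weights, an algorithm based on global solutions of discrete subproblems generates discrete local minimizers that converge uniformly to such a control (Theorem 5.3).

*(ii)* Every problem has a relaxed control that is carried, at almost every time, by a single connected component of the stationary set of its Hamiltonian (Theorem 6.1). Hence, for the existence of an ordinary stationary control, convexity is needed only within components (Corollary 6.2).

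*(iii)* There is a $C^\infty$ problem with a scalar control and no stationary control (Example 7.2). For it, the stationary points of any family of consistent approximations have no accumulation point.

The idea behind *(i)* is to fix, at each time, the well of the Hamiltonian in which the control must lie, and then to solve the problem again. Degenerate wells may split when this is done, so the step must be repeated indefinitely. We arrange that each splitting leaves behind a well that survives in the limit. Consequently, at any given time only finitely many splittings occur.

Several ingredients come from elsewhere. Trapping approximate solutions near an isolated minimizer is the method of Kohn and Sternberg [11]. Generic uniqueness of minimizing measures is due, in another setting, to Mañé [12], and generic finiteness of critical sets to Tougeron [19]. Result *(ii)* combines Kinoshita's essential components [10] with Fryszkowski's selection theorem [7]. It is in the spirit of Olech's existence theorem for nonconvex differential inclusions [14].

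Section 2 defines the problem, and Section 3 its approximations. Section 4 presents the algorithm and proves convergence under two hypotheses, which Section 5 shows to hold almost surely. Section 6 treats unperturbed problems, and Section 7 gives the examples.

## 2. PROBLEM DEFINITION

Let $\mathbf U$ be the set of measurable functions $u:[0,1]\to U\subset\mathbb R^m$. We consider the problem

$$\mathbf P\qquad \min_{u\in\mathbf U} f(u),\qquad f(u)\triangleq\zeta(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt, \tag{2.1a}$$

$$\dot x=h(t,x,u),\qquad x(0)=x_0\in\mathbb R^n. \tag{2.1b}$$

The following assumption is in force throughout.

**Assumption 2.1.** The set $U$ is nonempty, compact and convex. The functions $h,\ell,\zeta$ are defined everywhere and are of class $C^\infty$. There is a $\kappa$ such that $|h(t,x,v)|\le\kappa(1+|x|)$ for all $t\in[0,1]$, $x\in\mathbb R^n$ and $v\in U$. □

The Hamiltonian and the adjoint equation are

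$$H(t,x,p,v)\triangleq\ell(t,x,v)+\langle p,h(t,x,v)\rangle,\qquad \dot p=-H_x(t,x,p,u),\quad p(1)=\nabla\zeta(x(1)). \tag{2.2}$$

**Relaxed Controls.** A relaxed control $\nu$ is a measurable family of probability measures $\nu_t$ on $U$. Its state $x^\nu$, adjoint $p^\nu$ and cost $f(\nu)$ are obtained by averaging $h$, $H_x$ and $\ell$ with respect to $\nu_t$. We give the set $\mathcal R$ of relaxed controls the weak* topology of the measures $dt\,\nu_t(dv)$, and regard $\mathbf U$ as a subset of $\mathcal R$. Define

$$H[\nu](t,v)\triangleq H(t,x^\nu(t),p^\nu(t),v),\qquad D(\nu)\triangleq(f(\nu),H[\nu]).$$

For a pair consisting of a number $a$ and a function $G$ on $[0,1]\times U$, let $\|(a,G)\|\triangleq\max\{|a|,\sup|G|\}$. The following facts are standard [20].

**Proposition 2.2.** *(a)* The set $\mathcal R$ is convex, compact and metrizable. The maps $\nu\mapsto(x^\nu,p^\nu)$ and $\nu\mapsto D(\nu)$ are continuous with respect to the uniform norm on their values. Convergence in $L_2$ of elements of $\mathbf U$ implies convergence in $\mathcal R$.

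*(b)* Let $W$ be a step function whose values are nonempty compact subsets of $U$. Then $\mathcal R(W)\triangleq\{\nu\in\mathcal R\mid\nu_t(W(t))=1\text{ a.e.}\}$ is closed, and the step controls with $u(t)\in W(t)$ are dense in it. □

**Optimality Conditions.** For $z=(t,x,p)$, the stationary set of the Hamiltonian is

$$S(z)\triangleq\{v\in U\mid\langle H_v(z,v),v'-v\rangle\ge0\ \ \forall v'\in U\}.$$

For $\mathbf P$, the optimality function of [17] is

$$\theta(u)\triangleq\min_{u'\in\mathbf U}\ \langle\nabla f(u),u'-u\rangle_2+\tfrac12\|u'-u\|_2^2,$$

where $\nabla f(u)(t)=H_v(t,x^u(t),p^u(t),u(t))$. This function is continuous on $\mathbf U$ in the $L_2$ norm. We call $u$ *stationary* if $\theta(u)=0$ or, equivalently, if $u(t)\in S(t,x^u(t),p^u(t))$ a.e.

**Definition 2.3.** A control $u^*\in\mathbf U$ is a *local minimizer* of $\mathbf P$ if there is a measurable $r:[0,1]\to(0,\infty)$ such that $f(u^*)\le f(u)$ for all $u\in\mathbf U$ with $|u(t)-u^*(t)|\le r(t)$ a.e. □

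Such a control is an $L_\infty$ local minimizer with respect to variations supported on $\{t\mid r(t)\ge1/k\}$, and these sets exhaust $[0,1]$. In particular, it is stationary.

## 3. APPROXIMATING PROBLEMS

**Control Subspaces.** We use representation **R2** of [17]. Fix an explicit RK method with nodes in $[0,1]$. Stages with equal nodes share one control sample. Let $\tilde b_1,\dots,\tilde b_q$ be the *sample weights*, that is, the sums of the RK weights over these groups of stages.

**Assumption 3.1.** The sample weights are positive and rational, and their sum is one. □

Let $d\ge2$ be a common denominator of the $\tilde b_j$, and let $\mathbf N\triangleq\{d,d^2,\dots\}$. For $N\in\mathbf N$, set $\Delta=1/N$ and $t_k=k\Delta$. Divide each $[t_k,t_{k+1})$ into consecutive half-open intervals of lengths $\tilde b_j\Delta$, and attach $t=1$ to the last interval. Call this partition $\mathcal P_N$.

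Let $\mathbf U_N$ be the set of controls that are constant on each interval of $\mathcal P_N$. The partitions, and hence the sets $\mathbf U_N$, are nested. The values of $u\in\mathbf U_N$ serve as the control samples.

Applying the RK method to the state equation and the running cost gives states $\bar x_k$ and a cost $f_N(u)$. Let $\bar p_k$ be the discrete adjoint, that is, the gradient with respect to $\bar x_k$ of the cost remaining at time $t_k$. Define

$$H_N[u](t,v)\triangleq H(t_k,\bar x_k,\bar p_{k+1},v)\ \text{ for $t$ in the $k$-th step},\qquad D_N(u)\triangleq(f_N(u),H_N[u]).$$

The next lemma is proved in Appendix A1.

**Lemma 3.2.** Suppose that Assumption 3.1 holds. There is a constant $C$ such that, for all $N\in\mathbf N$ and $u\in\mathbf U_N$:

*(i)* $\|D_N(u)-D(u)\|\le C/N$.

*(ii)* If $u'\in\mathbf U_N$ differs from $u$ only on one interval $I\in\mathcal P_N$, then for $t\in I$,

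$$\Big|f_N(u')-f_N(u)-|I|\big(H_N[u](t,u'(t))-H_N[u](t,u(t))\big)\Big|\le C|I|/N.\qquad\square$$

**Tubes.** A *cell* is a nonempty intersection of $U$ with a closed box that has rational vertices. Interiors and boundaries of cells are always taken relative to $U$. Thus $U$ itself is a cell with empty boundary.

A *tube* is a cell-valued function $W(t)$ that is constant on the intervals of some $\mathcal P_N$. There are countably many tubes. For that $N$, and for all larger ones, we define

$$\mathbf P_N(W)\qquad \min\{f_N(u)\mid u\in\mathbf U_N,\ u(t)\in W(t)\ \forall t\}.$$

For $W\equiv U$, this is the usual approximating problem $\mathbf P_N$.

**Assumption 3.3.** *(a)* For every $(t,x,p)$, the function $H(t,x,p,\cdot)$ has finitely many local minimizers on $U$.

*(b)* For every tube $W$, all minimizers $\nu$ of $f$ over $\mathcal R(W)$ have the same $H[\nu]$. □

We denote the common value of $D(\nu)$ in *(b)* by $D_W=(f_W,H_W)$.

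**Lemma 3.4.** Suppose that Assumptions 3.1 and 3.3*(b)* hold, and let $W$ be a tube.

*(i)* If $\nu_i\in\mathcal R(W)$ and $f(\nu_i)\to f_W$, then $D(\nu_i)\to D_W$.

*(ii)* If $u_N$ solves $\mathbf P_N(W)$, then $D_N(u_N)\to D_W$ as $N\to\infty$.

*(iii)* If $u$ solves $\mathbf P_N(W)$, then for every $t$, with $C$ as in Lemma 3.2,

$$H_N[u](t,u(t))\le\min_{v\in W(t)}H_N[u](t,v)+C/N. \tag{3.1}$$

*Proof.* Every accumulation point of $\{\nu_i\}$ minimizes $f$ over $\mathcal R(W)$. Hence *(i)* follows from compactness and the continuity of $D$.

The breakpoints of a step control can be approximated by those of the partitions $\mathcal P_N$. Proposition 2.2*(b)* and Lemma 3.2*(i)* therefore give $f(u_N)\to f_W$. Together with *(i)* and Lemma 3.2*(i)*, this proves *(ii)*.

Finally, *(iii)* follows from Lemma 3.2*(ii)*, since no feasible change on one interval decreases $f_N$. □

## 4. A CONVERGENT DIAGONALIZATION ALGORITHM

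**Refinement of Cells.** The algorithm solves problems in nested tubes. A cell is allowed to shrink only if a second well is left outside it.

**Definition 4.1.** Let $W$ be a cell, $v\in W$, and $G:U\to\mathbb R$ continuous. A pair of cells $(W',Q)$ is a *refinement of $W$ at $(v,G)$*, with size $\rho>0$ and margin $\beta\in(0,1]$, if the following hold.

*(a)* $v\in Q\subset W'\subset W$ and $\operatorname{diam}Q\le\rho$.

*(b)* $G\ge G(v)+\beta$ on $W'\setminus\operatorname{int}Q$.

*(c)* Either $W'=W$, or there is a cell $Q'\subset W\setminus W'$ such that $G\ge\min_{Q'}G+\beta$ on $\partial Q'$. □

**Lemma 4.2.** Suppose that $G$ has finitely many minimizers over the cell $W$, all in $\operatorname{int}W$, and let $v$ be one of them. For each $\rho>0$ there is a $\beta>0$ with the following property. If $\tilde v\in U$ is sufficiently close to $v$, and the continuous function $\tilde G$ is sufficiently close to $G$ in the uniform norm, then $W$ has a refinement at $(\tilde v,\tilde G)$ with size $\rho$ and margin $\beta$.

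*Proof.* Choose a cell $Q\subset W$ of diameter at most $\rho$ that has $v$ in its interior and contains no other minimizer. If $v$ is the only minimizer, take $W'=W$. Otherwise take $W'=Q$, and choose a cell $Q'\subset W\setminus Q$ in the same way around a second minimizer.

The compact sets $W'\setminus\operatorname{int}Q$ and $\partial Q'$ contain no minimizer. Hence *(b)* and *(c)* hold with a positive margin. For nearby $(\tilde v,\tilde G)$, the same cells work with half that margin. □

**The Algorithm.** The algorithm stores a finite list of *levels* $j=0,1,\dots$. Level $j$ consists of two tubes $Q_j\subset W_j$, reference data $\hat D_j=(\hat f_j,\hat H_j)$, and a tolerance $\tau_j$. A solution $u$ of $\mathbf P_N(W_j)$ *passes* level $j$ if

$$u(t)\in\operatorname{int}Q_j(t)\ \ \forall t,\qquad \|D_N(u)-\hat D_j\|\le\tau_j. \tag{4.1}$$

**Algorithm 4.3.** Let $\varepsilon>0$ be given, and start with an empty list. For each $N\in\mathbf N$, in increasing order, perform the following steps.

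*Step 1.* For each stored level $j$, in increasing order, compute a global solution $u_{N,j}$ of $\mathbf P_N(W_j)$. If it does not pass level $j$, delete this level and all higher ones, and go to Step 2.

*Step 2.* If the list is empty, let $u_{N,0}$ be a global solution of $\mathbf P_N$, and store level 0 with $W_0=Q_0\equiv U$, $\hat D_0=D_N(u_{N,0})$ and $\tau_0=\varepsilon/3$. In either case, let $j$ be the highest stored level, and output $u_N\triangleq u_{N,j}$.

*Step 3.* For each $I\in\mathcal P_N$ and $t\in I$, consider the refinements of $W_j(t)$ at $(u_N(t),H_N[u_N](t,\cdot))$ with size $2^{-j-1}$. Let $\beta_I$ be the supremum of their margins, or zero if there are none. Set $\beta_{j+1}=\frac12\min_I\beta_I$. If $\beta_{j+1}>0$, choose on each $I$ such a refinement $(W_{j+1}(t),Q_{j+1}(t))$ with margin $\beta_{j+1}$. Store these tubes as level $j+1$, together with

$$\hat u_{j+1}=u_N,\qquad \hat D_{j+1}=D_N(u_N),\qquad \tau_{j+1}=\min\{\tau_j/2,\ \beta_{j+1}/8\}.\qquad\square$$

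The algorithm needs no Lipschitz constants and no information about the solutions of $\mathbf P$.

**Theorem 4.4. (Convergence)** Suppose that Assumptions 2.1, 3.1 and 3.3 hold. Then each output $u_N$ of Algorithm 4.3 is a local minimizer of the finite dimensional problem $\mathbf P_N$. The whole sequence $\{u_N\}$ converges uniformly to a local minimizer $u^*$ of $\mathbf P$, in the sense of Definition 2.3, and

$$f(u^*)\le\inf_{\mathbf U}f+\varepsilon.$$

*Proof.* Each output solves some $\mathbf P_N(W_j)$ and takes values in $\operatorname{int}Q_j(t)\subset\operatorname{int}W_j(t)$. This proves the first assertion.

Call a stored level *permanent* if it is never deleted. We first show by induction that every level eventually becomes permanent. By Lemma 3.4*(ii)*, the sequence $D_N(u_{N,0})$ converges. Hence a level 0 stored at a sufficiently large $N$ is permanent. Suppose now that levels $0,\dots,j$ are permanent. Whenever level $j+1$ is absent after Step 1, Step 3 is applied to $u_{N,j}$.

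*(i) The margins are bounded below.* We claim that there is a $\beta>0$ such that, for all large $N$, Step 3 applied to $u_{N,j}$ gives $\beta_{j+1}\ge\beta$.

Otherwise there are $N_i\to\infty$ and times $s_i$ at which the supremum of the margins tends to zero. After passing to a subsequence, $W_j(s_i)$ is a fixed cell $W$, $s_i\to s$, and $u_{N_i,j}(s_i)\to v$. By Lemma 3.4*(ii)* and the continuity of $H_{W_j}$,

$$H_{N_i}[u_{N_i,j}](s_i,\cdot)\to G\triangleq H_{W_j}(s,\cdot)\quad\text{uniformly}.$$

By (3.1), $v$ minimizes $G$ over $W$.

Letting $N\to\infty$ in (4.1) gives, for every permanent level,

$$\|D_{W_j}-\hat D_j\|\le\tau_j. \tag{4.2}$$

If $j=0$, then $\partial W$ is empty. If $j\ge1$, then (4.2) and Definition 4.1*(b)* show that $H_{W_j}(s_i,\cdot)$ exceeds its minimum over $W$ by at least $\beta_j/2$ on $\partial W$. This inequality passes to $G$.

In both cases, all minimizers of $G$ over $W$ lie in $\operatorname{int}W$. They are therefore local minimizers on $U$, and by Assumption 3.3*(a)* there are finitely many of them. Lemma 4.2 now contradicts the choice of the $s_i$, and the claim is proved.

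*(ii) Level $j+1$ becomes permanent.* If not, then by *(i)* infinitely many versions of it are created. Let the $i$-th version be created at $N_i$, with reference control $\hat u^i=u_{N_i,j}$ and reference data $\hat D^i=(\hat f^i,\hat H^i)$. Let it be deleted at $N_i'>N_i$, because a solution $v_i$ fails (4.1). By *(i)*, for large $i$ its margin is at least $\beta$ and its tolerance is at least $\min\{\tau_j/2,\beta/8\}$.

The control $\hat u^i$ lies in the new tube and belongs to $\mathbf U_{N_i'}$. Hence

$$f_{W_j}\le f(v_i)\le f(\hat u^i)+2C/N_i'\to f_{W_j}.$$

By Lemmas 3.2*(i)* and 3.4, both $D_{N_i'}(v_i)$ and $\hat D^i$ converge to $D_{W_j}$. Their distance $e_i$ thus tends to zero, and the second condition in (4.1) holds for large $i$.

Next, (3.1) applied to $v_i$ gives, for all $t$,

$$\hat H^i(t,v_i(t))\le\hat H^i(t,\hat u^i(t))+2e_i+C/N_i'.$$

Once $2e_i+C/N_i'<\beta$, Definition 4.1*(b)* yields the first condition in (4.1) as well. Thus $v_i$ passes, which is a contradiction. The induction is complete.

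*(iii) The outputs converge.* Whenever levels $l$ and $l+1$ are both stored, $\hat u_{l+1}$ has passed the stored version of level $l$. Therefore $\|\hat D_{l+1}-\hat D_l\|\le\tau_l$. For $l\ge1$ we also have $\|\hat u_{l+1}-\hat u_l\|_\infty\le2^{-l}$, since both controls take values in $Q_l$. The same bounds relate each output to the level that it passes.

From now on, $j$ refers to the permanent version of level $j$. Summing the above bounds gives, for all sufficiently large $N$,

$$\|u_N-\hat u_j\|_\infty\le2^{1-j}\quad(j\ge1),\qquad \|D_N(u_N)-\hat D_j\|\le2\tau_j\quad(j\ge0).$$

Hence $u_N$ converges uniformly to some $u^*\in\mathbf U$, and so does $\hat u_j$. By Proposition 2.2*(a)* and Lemma 3.2*(i)*,

$$\|D(u^*)-\hat D_j\|\le2\tau_j. \tag{4.3}$$

Combining this with (4.2), we obtain

$$f(u^*)\le f_{W_j}+3\tau_j. \tag{4.4}$$

For $j=0$, this is the asserted bound on the cost.

*(iv) The tubes stop shrinking at each time.* Fix $t$, and let $G^*\triangleq H[u^*](t,\cdot)$. By (4.3),

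$$\sup_U|G^*-\hat H_j(t,\cdot)|\le\beta_j/4,\qquad j\ge1. \tag{4.5}$$

If $W_j(t)\ne W_{j-1}(t)$, Definition 4.1*(c)* provides a cell $Q_j'\subset W_{j-1}(t)\setminus W_j(t)$. By (4.5), the minimum of $G^*$ over $Q'_j$ is not attained on $\partial Q_j'$. Hence $Q_j'$ contains a local minimizer of $G^*$ on $U$.

These cells are pairwise disjoint, so by Assumption 3.3*(a)* there are finitely many of them. Thus $W_j(t)$ equals a fixed cell $W_\infty(t)$ for all large $j$.

*(v) The limit is a local minimizer.* Let $v$ minimize $G^*$ over $W_\infty(t)$. By (4.5) and Definition 4.1*(b)*, $v\in\operatorname{int}Q_j(t)$ for all large $j$. Hence $|v-\hat u_j(t)|\le2^{-j}$. It follows that $v=u^*(t)$ and that $u^*(t)\in\operatorname{int}W_\infty(t)$. Therefore

$$r(t)\triangleq\tfrac12\min\{1,\ \operatorname{dist}(u^*(t),U\setminus W_\infty(t))\}>0.$$

The function $r$ is measurable, because $W_\infty$ takes countably many values, each on a Borel set.

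If $u\in\mathbf U$ and $|u(t)-u^*(t)|\le r(t)$ a.e., then $u\in\mathcal R(W_j)$ for every $j$. By (4.4), $f(u^*)\le f(u)+3\tau_j$. Since $\tau_j\to0$, the proof is complete. □

**Remark 4.5.** Suppose that $h=A(t)x+b(t,v)$ and $\ell=g(t,x)+c(t,v)$, with $g(t,\cdot)$ strictly convex and $\zeta$ convex. Then Assumption 3.3*(b)* holds for arbitrary smooth $b$ and $c$. Indeed, $\nu\mapsto x^\nu$ is affine, so the optimal state in each tube is unique, and it determines the adjoint.

## 5. GENERICITY OF THE ASSUMPTIONS

Fix $\delta>0$. For multi-indices $\alpha=(\alpha_0,\dots,\alpha_m)$, let $a_\alpha$ be independent random variables, uniformly distributed on $[-\delta,\delta]$. Define

$$\phi(t,v)\triangleq\sum_\alpha a_\alpha\phi_\alpha(t,v),\qquad \phi_\alpha(t,v)\triangleq\frac{t^{\alpha_0}v_1^{\alpha_1}\cdots v_m^{\alpha_m}}{\alpha!}.$$

The function $\phi$ is entire. It and each of its partial derivatives are bounded by $\delta\exp(|t|+\sum_i|v_i|)$. Let $\mathbf P^\phi$ be the problem obtained by replacing $\ell$ with $\ell+\phi$.

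**Lemma 5.1.** With probability one, $\mathbf P^\phi$ has a unique relaxed minimizer in every tube.

*Proof.* Fix a tube $W$, an index $\alpha$, and all coefficients other than $a_\alpha$. The minimum value over $\mathcal R(W)$ is a concave function of $a_\alpha$. For each minimizer $\nu$, the moment $\int_0^1\!\int\phi_\alpha\,d\nu_t\,dt$ is a supergradient of this function. Hence all minimizers have the same moment, except for countably many values of $a_\alpha$.

By compactness of $\mathcal R(W)$, the event that two minimizers have moments differing by at least $1/k$ is closed in the product topology. By Fubini's theorem, it has probability zero.

Now take the union over the countably many $W$, $\alpha$ and $k$. The conclusion follows, because a measure on $[0,1]\times U$ is determined by its moments. □

**Lemma 5.2.** If $U$ is a polytope, then with probability one $\mathbf P^\phi$ satisfies Assumption 3.3*(a)*.

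*Proof.* A local minimizer is either a vertex of $U$ or a critical point of the restriction of the Hamiltonian to the affine hull of a face. Fix a face of dimension $e\ge1$, with affine coordinates $w\in\mathbb R^e$. Since the face is compact, it suffices to show that, almost surely, this restriction has only isolated critical points for all $(t,x,p)$.

Let $L=2n+m+2$ and $k=L^m$. Let $\mathfrak m$ denote the ideal generated by $w_1,\dots,w_e$. In the space of complex polynomials $P$ of degree at most $k$ with $P(0)=0$, define

$$\mathcal B\triangleq\Big\{P\ \Big|\ \dim\ \mathbb C[w]\big/\big((\partial_1P,\dots,\partial_eP)+\mathfrak m^k\big)\ge k\Big\}.$$

The defining condition is a rank condition and is invariant under scaling. Thus $\mathcal B$ is an algebraic cone.

Consider the $L$-dimensional subspace of polynomials $P=\sum_i\pi(w_i)$, where $\deg\pi\le L$ and $\pi(0)=0$. For $\pi\ne0$, the above quotient has dimension at most $(L-1)^e<k$. This subspace therefore meets $\mathcal B$ only at zero, and so $\mathcal B$ has codimension at least $L$. Its real points form a finite union of submanifolds of real codimension at least $L$.

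Suppose that the Taylor polynomial of degree $k$ of a smooth germ at zero, with the constant term omitted, is not in $\mathcal B$. Let $J$ be the ideal generated by its partial derivatives in the ring of smooth germs. The chain $J+\mathfrak m^i$, $0\le i\le k$, cannot decrease strictly at every step. Hence $\mathfrak m^i\subset J+\mathfrak m^{i+1}$ for some $i$, and Nakayama's lemma gives $\mathfrak m^i\subset J$. It follows that there are no critical points in a punctured neighborhood of zero.

Finally, let $a'$ be the finite vector of those coefficients $a_\alpha$ with $\alpha_0=0$ and $|\alpha|\le k$, and fix the other coefficients. Map $(t,x,p,w,a')$ to the Taylor polynomial of degree $k$ at $w$ of the restricted Hamiltonian, without constant term. This smooth map is a submersion, since its derivative with respect to $a'$ is onto.

The preimage of $\mathcal B$ is thus a finite union of submanifolds of dimension at most

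$$1+2n+e+\dim a'-L<\dim a'.$$

Its projection onto the $a'$ variables has measure zero. The event that some $(t,x,p,w)$ is mapped into $\mathcal B$ is a countable union of closed sets, so Fubini's theorem completes the proof. □

Lemmas 5.1 and 5.2 verify Assumption 3.3. Theorem 4.4 now gives our main result.

**Theorem 5.3. (Generic Existence and Convergence)** Suppose that Assumption 2.1 holds and that $U$ is a polytope. Fix $\delta>0$ and an explicit RK method satisfying Assumption 3.1. With probability one, the following statements hold for every $\varepsilon>0$.

*(a)* The problem $\mathbf P^\phi$ has an ordinary local minimizer, in the sense of Definition 2.3, whose cost is within $\varepsilon$ of the infimum.

*(b)* Algorithm 4.3, applied to $\mathbf P^\phi$, generates local minimizers of the RK approximating problems whose whole sequence converges uniformly to such a control. □

## 6. STATIONARY CONTROLS OF UNPERTURBED PROBLEMS

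In this section we use only Assumption 2.1. We need three known results.

*(a)* Continuous self-maps of $U$ have a fixed point index. It is additive and homotopy invariant, and its total value is one [8].

*(b)* Given a continuous map between compact metric spaces, collapse each connected component of each fiber to a point. The resulting quotient of the domain is compact and metrizable [21].

*(c)* Let $E$ be a separable Banach space. A lower semicontinuous set-valued map from a compact metric space into $L_1([0,1];E)$, with nonempty, closed, decomposable values, has a continuous selection [7]. A set is *decomposable* if, with $y$ and $y'$, it contains $1_Ay+1_{A^c}y'$ for every measurable $A$.

**Theorem 6.1.** Under Assumption 2.1, there is a $\nu\in\mathcal R$ such that, for almost every $t$, the measure $\nu_t$ is carried by one connected component of $S(t,x^\nu(t),p^\nu(t))$.

*Proof.* Let $Z$ be a compact convex set containing all the points $z^\nu(t)\triangleq(t,x^\nu(t),p^\nu(t))$. The set $\Gamma\triangleq\{(z,v)\mid z\in Z,\ v\in S(z)\}$ is compact. Apply *(b)* to the projection $\Gamma\to Z$, and let $\pi:\Gamma\to Y$ be the quotient map. Embed $Y$ in the Hilbert space $l_2$. For $y\in Y$, let $K(y)\subset U$ be the corresponding component. The map $K$ has compact graph.

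The set $S(z)$ is the fixed point set of $v\mapsto\operatorname{proj}_U(v-H_v(z,v))$. Call a relatively open and closed set $A\subset S(z)$ *essential* if its index is nonzero. Let $\Sigma(z)$ consist of those $y\in\pi(\{z\}\times S(z))$ such that every neighborhood of $y$ contains $\pi(\{z\}\times A)$ for some essential $A$. This set is closed.

*(i) If $A\subset S(z)$ is essential, then $\pi(\{z\}\times A)$ meets $\Sigma(z)$.* Each component of the compact set $S(z)$ has a basis of open and closed neighborhoods in $S(z)$. If the claim were false, each component in $A$ would have such a neighborhood containing no essential set. By compactness, $A$ would be a finite disjoint union of open and closed sets of index zero, contrary to additivity. Taking $A=S(z)$, we see in particular that $\Sigma(z)\ne\emptyset$.

*(ii) The map $\Sigma$ is lower semicontinuous.* Let an open set $O\subset Y$ meet $\Sigma(z)$. Choose an essential $A$ with $\pi(\{z\}\times A)\subset O$, and a relatively open $V\subset U$ with $V\cap S(z)=\overline V\cap S(z)=A$. For $z'$ near $z$, homotopy invariance shows that $A'\triangleq V\cap S(z')$ is essential. Compactness of $\Gamma$ gives $\pi(\{z'\}\times A')\subset O$. By *(i)*, $O$ meets $\Sigma(z')$.

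*(iii) Selection.* For $\nu\in\mathcal R$, let $\Phi(\nu)$ be the set of measurable functions $y$ with $y(t)\in\Sigma(z^\nu(t))$ a.e. This set is nonempty by measurable selection, and it is closed and decomposable in $L_1$.

If $\nu_i\to\nu$ and $y\in\Phi(\nu)$, then $\operatorname{dist}(y(t),\Sigma(z^{\nu_i}(t)))\to0$ a.e., by *(ii)*. Measurable selection and dominated convergence give $\operatorname{dist}(y,\Phi(\nu_i))\to0$. Thus $\Phi$ is lower semicontinuous, and by *(c)* it has a continuous selection $\nu\mapsto y^\nu$.

*(iv) Fixed point.* Define

$$\Psi(\nu)\triangleq\{\mu\in\mathcal R\mid\mu_t(K(y^\nu(t)))=1\text{ a.e.}\}.$$

This set is nonempty and convex. To see that $\Psi$ has closed graph, let $\nu_i\to\nu$ and $\mu^i\to\mu$, with $\mu^i\in\Psi(\nu_i)$. Along a subsequence, $y^{\nu_i}\to y^\nu$ a.e. Since $K$ has compact graph, dominated convergence gives

$$\int_0^1\!\!\int\operatorname{dist}(v,K(y^\nu(t)))\,\mu^i_t(dv)\,dt\to0.$$

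The integrand is bounded, measurable in $t$ and continuous in $v$. Hence the same integral with respect to $\mu$ is zero, and $\mu\in\Psi(\nu)$. By the Kakutani-Fan theorem [8], $\Psi$ has a fixed point, which is the required control. □

**Corollary 6.2.** Suppose that Assumption 2.1 holds. Suppose also that, for every $z=(t,x,p)$ and every connected component $K$ of $S(z)$, the set

$$\{(h(t,x,v),H_x(z,v))\mid v\in K\} \tag{6.1}$$

is convex. Then $\mathbf P$ has an ordinary stationary control.

*Proof.* Let $\nu$ be the fixed point above. For almost every $t$, the vector $(\dot x^\nu,-\dot p^\nu)$ lies in the set (6.1) with $K=K(y^\nu(t))$. Filippov's selection lemma [6,20] gives a measurable $u(t)\in K(y^\nu(t))$ that produces this vector. Then $x^u=x^\nu$ and $p^u=p^\nu$, so $u$ is stationary. □

The hypothesis holds whenever every $S(z)$ is finite, or merely totally disconnected. It also holds in the classical case where $h$ is affine in $v$ and $\ell=g(t,x)+c(t,v)$ with $c(t,\cdot)$ convex.

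## 7. EXAMPLES

The first example shows that "local" cannot be replaced by "global" in Theorem 5.3.

**Example 7.1.** Let $U=[-1,1]$, $\dot x=u$, $x(0)=0$, $\zeta=0$ and $\ell=x^2-u^2+\phi(t,u)$. Here $\phi$ is any smooth function whose derivatives of orders zero, one and two are bounded by $1/200$ on $[0,1]\times U$. Rapid switching shows that $\inf f\le-1+1/200$.

Suppose that $u$ is a global minimizer. The Hamiltonian is strictly concave in the control. The minimum principle therefore gives $|u|=1$ and $\sigma u\le0$ a.e., where

$$\sigma(t)\triangleq p(t)+\tfrac12\big(\phi(t,1)-\phi(t,-1)\big).$$

Since $\dot p=-2x$, we have $|\ddot\sigma+2u|\le1/200$. Hence $\sigma\ddot\sigma\ge0$ and $\ddot\sigma\ne0$ a.e. Thus $\sigma^2$ is convex and vanishes at no more than one point, so $u$ switches at most once.

On some interval of length $1/2$, the state then has constant slope $\pm1$. This gives $\int_0^1x^2\,dt\ge1/96$, and hence $f(u)\ge-1+1/96-1/200>\inf f$, a contradiction. So there is no global minimizer, and the global solutions of the problems $\mathbf P_N$ have no $L_2$ accumulation point. □

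The second example shows that neither the perturbation in Theorem 5.3 nor the convexity hypothesis in Corollary 6.2 can be omitted.

**Example 7.2.** Let $U=[-1,1]$ and $F(v)\triangleq(v,\,2v^2-1)$. The state is $(y,\rho)\in\mathbb R^2\times\mathbb R$, with

$$\dot y=F(u),\qquad\dot\rho=|y|^2,\qquad y(0)=0,\quad\rho(0)=0.$$

To satisfy the growth condition, modify $|y|^2$ outside the ball $|y|\le2$, whose interior contains all trajectories. Let $\zeta=0$ and

$$\ell(t,\rho,v)\triangleq\begin{cases}e^{-1/\rho}\Big(v-\cos\dfrac{2-t}{\rho}\Big)^2,&\rho>0,\\[4pt]0,&\rho\le0.\end{cases}$$

This function is of class $C^\infty$. We claim that no control is stationary. In what follows, $c$ denotes various constants.

Since $F$ has no zero, $y$ cannot vanish on an interval. Hence every control gives $\rho(t)>0$ for $t>0$. Let $u$ be stationary, and put $\varphi(t)\triangleq(2-t)/\rho(t)$. Testing stationarity with the point $\cos\varphi(t)\in U$ gives

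$$2e^{-1/\rho}\,|u-\cos\varphi|\le|F'(u)|\,|p|\quad\text{a.e.}$$

On $[s,1]$, with $s>0$, we therefore have $|\ell_\rho|\le c|u-\cos\varphi|\le c|p|$, with constants depending on $s$. The adjoint equation gives $|\dot p|\le c|p|$ there. Since $p(1)=0$ and $s$ is arbitrary, $p\equiv0$ and $u=\cos\varphi$ a.e.

Next, define

$$B\triangleq\rho+(2-t)|y|^2,\qquad g\triangleq\rho^2/B,\qquad E(\varphi)\triangleq(\sin\varphi,\ \tfrac12\sin2\varphi).$$

Then $\dot\varphi=-1/g$ and $E'(\varphi)=F(\cos\varphi)$, so that

$$\dot y=-g\,\frac{d}{dt}E(\varphi). \tag{7.1}$$

We have $B\ge\rho$ and $\dot B=2(2-t)\langle y,\dot y\rangle$. Consequently, with a constant valid on all of $(0,1]$,

$$0<g(t)\le\rho(t)\le c\int_0^t|y|,\qquad|\dot g|\le2\dot\rho+|\dot B|\le c|y|.$$

Integrating (7.1) by parts on $[s,t]$ and letting $s\to0$, we obtain $|y(t)|\le c\int_0^t|y|$. Gronwall's lemma gives $y\equiv0$, which is impossible.

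Thus $\theta$ has no zero. By continuity, no sequence of controls with $\theta(u_i)\to0$ has an $L_2$ accumulation point. Nor do the stationary points of any family of consistent approximations, since such a point would be stationary. □

## 8. CONCLUSION

For smooth free-endpoint problems with polyhedral control sets, the lack of compactness in the theory of consistent approximations can be overcome almost surely. After an arbitrarily small smooth perturbation of the running cost, nearly optimal ordinary local minimizers exist, and a diagonalization algorithm reaches one as a uniform limit of discrete local minimizers. Without the perturbation, stationary controls exist under a componentwise convexity condition, but they need not exist in general.

Several questions remain. Algorithm 4.3 is conceptual, in that it uses global solutions of its subproblems, and we have no estimate of its rate. We have not shown that the radius $r(t)$ is bounded away from zero, and we have not treated the minimax costs and endpoint constraints of [17]. Finally, Example 7.2 uses a flat function. We do not know whether every problem $\mathbf P$ with analytic data has a stationary control.

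## APPENDIX A1

**Proof of Lemma 3.2.** By Assumption 2.1 and Gronwall's lemma, all exact and discrete trajectories lie in a fixed bounded set. After appending the running cost to the state, we may assume that $\ell=0$.

Let $w_k=(w_k^1,\dots,w_k^q)$ be the control samples in step $k$. The stage values differ from $\bar x_k$ by $O(\Delta)$, and the stage times differ from $t_k$ by at most $\Delta$. Taylor's formula therefore gives

$$\bar x_{k+1}=\bar x_k+\Delta\sum_{j=1}^q\tilde b_j\,h(t_k,\bar x_k,w_k^j)+\Delta^2R_k(\bar x_k,w_k). \tag{A1.1}$$

Here $R_k$ and its first two derivatives are bounded on bounded sets, uniformly in $k$ and $N$. Differentiating with respect to $\bar x_k$, we obtain

$$\bar p_k=\bar p_{k+1}+\Delta\sum_{j=1}^q\tilde b_j\,h_x(t_k,\bar x_k,w_k^j)^T\bar p_{k+1}+O(\Delta^2),\qquad\bar p_N=\nabla\zeta(\bar x_N). \tag{A1.2}$$

The functions $x^u$ and $p^u$ are Lipschitz continuous, uniformly in $u$. Moreover, $u$ equals $w_k^j$ on an interval of length $\tilde b_j\Delta$. Hence $x^u(t_k)$ and $p^u(t_k)$ satisfy (A1.1) and (A1.2) with errors $O(\Delta^2)$. The discrete Gronwall lemma, applied forward to the states and backward to the adjoints, gives

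$$|\bar x_k-x^u(t_k)|+|\bar p_k-p^u(t_k)|=O(\Delta).$$

This proves *(i)*.

For *(ii)*, replace $w_k^j$ by $v$. By (A1.1), $\bar x_{k+1}$ changes by

$$\tilde b_j\Delta\big(h(t_k,\bar x_k,v)-h(t_k,\bar x_k,w_k^j)\big)+O(\Delta^2).$$

Each one-step map has first derivative $I+O(\Delta)$ and second derivative $O(\Delta)$ with respect to the state. The remaining cost, as a function of $\bar x_{k+1}$, therefore has uniformly bounded second derivatives on bounded sets. Its gradient is $\bar p_{k+1}$. Thus $f_N$ changes by

$$\tilde b_j\Delta\big(H_N[u](t,v)-H_N[u](t,w_k^j)\big)+O(\Delta^2).$$

The modified interval has length $\tilde b_j\Delta$, and $\min_j\tilde b_j>0$. This proves *(ii)*. □
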